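\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\C{\mathbb{C}}
\def\<{\langle}
\def\>{\rangle}
\def\Us{\mathcal{U}}
\def\As{\mathcal{A}}
\def\Os{\mathcal{O}}
\def\Ns{\mathcal{N}}
\def\Ea{\mathcal{E}^{\rm a}}
\def\Eqcl{\mathcal{E}^{\rm qcl}}
\def\La{L^{\rm a}}
\def\Lc{L^{\rm qcl}}
\def\Lq{L^{\rm qcf}}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Lower Bounds for the Iterative Solution of the QCF Equations]
{Lower Bounds for the Iterative Solution of the Force-based
Quasicontinuum Equations:\\ An Operator Stable 2D Model Problem}
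\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
For a chain with second-neighbor interactions, the linearized
force-based quasicontinuum (QCF) equations can be solved by GMRES with a
Cauchy--Born preconditioner at a rate independent of the system size, at
every strain below the critical one. This suggests that the stability of
the QCF operator is all that an efficient GMRES solver requires.

We show that this is false in two dimensions. We construct a stable,
frame-indifferent, finite-range lattice energy whose linearized QCF
operator, for a square atomistic region of side $2K$, is uniformly
operator stable and has a bounded condition number after right
preconditioning by the Cauchy--Born operator. Nevertheless, $m$ steps of
GMRES with this preconditioner leave a relative residual of at least
$1-Cm/K$ in the worst case, and the resulting iteration count of order
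$K$ is sharp for the Euclidean residual. The splitting iteration diverges
for every positive definite preconditioner. On a strip of fixed width,
the iteration count grows at least linearly with the length of the
interface for every fixed positive definite, finite-range preconditioner
that is translation invariant along the strip.
\end{abstract}

\maketitle

\section{Introduction}
The force-based quasicontinuum (QCF) approximation computes the force on
an atom from an atomistic model if the atom lies in a prescribed region,
and from a Cauchy--Born finite element model otherwise. It has no ghost
forces and needs no special treatment of the interface. In exchange, its
linearization
\begin{equation}\label{qcf}
  \Lq u=f
\end{equation}
is not symmetric and in general not positive definite \cite{DLO1}. There
are therefore two separate questions: whether \eqref{qcf} is stable, and
whether it can be solved efficiently.

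For a chain with second-neighbor interactions the two questions have the
same answer. Up to the critical strain, $\Lq$ is \emph{operator stable}:
the load controls the second differences of the solution, uniformly in
the system size \cite{DLO2}. Dobson, Luskin, and Ortner \cite{DLO}
proposed to solve \eqref{qcf} by GMRES, preconditioned by the
Cauchy--Born (QCL) operator $\Lc$. Subject to conjectures on the spectrum
and eigenvectors, they bounded the relative residual after $m$ steps by
$CN^3q^m$. Here $N$ is the system size, and $q<1$ is independent of $N$ at
every strain below the critical one. The spectral conjectures were proved
by Dobson, Ortner, and Shapeev \cite{DOS} for periodic chains and carried
over to Dirichlet conditions by Luskin and Ortner \cite{LO}. In the energy
norm, these works reduce the prefactor to $O(N^2)$. It is also shown in
\cite{LO} that a damped stationary iteration with the same preconditioner
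contracts at a rate independent of $N$.

The extension of the algorithms and their analysis to higher dimensions
was left for future work in \cite{DLO}. The multi-dimensional analyses
known to us concentrate on stability and accuracy. Lu and Ming proved
$H^2$-stability for smoothly blended forces \cite{LM1}, and for a planar
sharp interface under a complementing condition \cite{LM2}. Li, Luskin,
and Ortner \cite{LLO} gave conditions under which blending restores
positive definiteness. One might hope that an analysis of GMRES would
follow wherever a stability theorem is available.

In this paper, we show by an explicit example that it does not. In our
example, the coupling acts along the interface like a cyclic shift. This
does no harm to operator stability, but it creates a curve of interface
eigenvalues that encloses the origin.

\subsection{Iterative methods and main results}
Let $P$ be a preconditioner and let $r^{(m)}=f-\Lq u^{(m)}$. We consider
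iterations, in exact arithmetic, for which
\begin{equation}\label{krylov}
  u^{(m)}\in u^{(0)}+\operatorname{span}
  \big\{(P^{-1}\Lq)^jP^{-1}r^{(0)}:0\le j<m\big\}.
\end{equation}
This covers the linearized forms of the three approaches studied in
\cite{DLO}: splitting methods such as the ghost force correction
\cite{Shenoy}, the modified conjugate gradient method \cite{MT}, and
GMRES. The residual and the error $e^{(m)}=u-u^{(m)}$ satisfy
\begin{equation}\label{poly}
  r^{(m)}=p(\Lq P^{-1})\,r^{(0)},\qquad
  Pe^{(m)}=p(\Lq P^{-1})\,Pe^{(0)},
\end{equation}
for a polynomial $p$ with $\deg p\le m$ and $p(0)=1$.

For the energy \eqref{Ea}, linearized about the reference lattice, with
atomistic region $[-K,K]^2$ in the domain $(-N,N)^2$ and $N\ge K+4$, we
prove the following.
\begin{enumerate}
\item The operator $\Lq(\Lc)^{-1}$ and its inverse are bounded in every
$\ell^p$, uniformly in $K$ and $N$ (Theorem~\ref{th:stab}).
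\item The splitting iteration diverges for every positive definite $P$
and every positive damping parameter (Proposition~\ref{th:split}).
\item For $P=\Lc$ there is a load on at most five atoms for which the
relative residual of every method \eqref{krylov} stays above a positive
constant as long as $m<K/2$. The worst-case relative residual of GMRES is
at least $1-Cm/K$ (Theorem~\ref{th:lower}). This holds for both
preconditioned methods of \cite{DLO} and for right preconditioning.
\item With right preconditioning by $\Lc$, GMRES reaches any fixed
tolerance in $O(K)$ steps (Proposition~\ref{th:upper}).
\end{enumerate}
In particular, no estimate of the form $CN^aq^m$ with $q<1$ holds
uniformly in $K$ and $N$. On a strip of fixed width we obtain a linear
lower bound for every fixed positive definite, finite-range $P$ that is
translation invariant along the interface (Theorem~\ref{th:strip}). Our
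potential is designed for the purpose, and we make no claim about
particular empirical potentials.

That GMRES is slow for a cyclic shift is a classical observation
\cite{NRT}; see \cite{CEMMU} for recent complexity bounds in terms of the
angular gap in the spectrum of a general matrix. Winding numbers of
determinants are standard for Toeplitz operators \cite{BS} and for
non-Hermitian lattice models \cite{Gong}. What is new here, to our
knowledge, is that this obstruction can be produced by mixing the forces
of two positive definite, mutually consistent models without destroying
operator stability, and that it can be quantified sharply for the
resulting non-normal operator.

\subsection{Outline}
Section~\ref{sec:model} introduces the model. In Section~\ref{sec:qcf} we
prove operator stability and construct the curve of interface
eigenvalues. Section~\ref{sec:split} treats splitting methods, and
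Section~\ref{sec:gmres} contains the bounds for GMRES.

\section{The Model and Its Quasicontinuum Approximations}\label{sec:model}

\subsection{Notation}
We work on $\Z^2$ with unit lattice spacing, since rescaling does not
affect relative residuals or relative errors. Let $e_1=(1,0)$,
$e_2=(0,1)$, $e_3=(1,1)$, and $D_jv(x)=v(x+e_j)-v(x)$. We define two
anisotropic discrete Laplacians,
\[
  G_1=4D_1^TD_1+D_3^TD_3,\qquad G_2=4D_2^TD_2+D_3^TD_3 .
\]
The stencil of $G_j$ has the entry $10$ at the origin, $-4$ at $\pm e_j$,
and $-1$ at $\pm e_3$. Hence $0\le G_j\le20$, and the norm of $G_j$ is at
most $20$ in every $\ell^p$.

We fix integers $K\ge1$ and $N\ge K+4$ and set
\[
  \Omega=\{x\in\Z^2:|x|_\infty\le N-1\},\qquad
  \As=\{x\in\Z^2:|x|_\infty\le K\}.
\]
The displacement space $\Us$ consists of all $u=(u_1,u_2):\Omega\to\R^2$,
extended by zero. Multiplication by the characteristic function of the
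atomistic region $\As$ is denoted by $X$. We write $\<\cdot,\cdot\>$ and
$\|\cdot\|$ for the $\ell^2$ inner product and norm. Except in
Section~\ref{sec:strip}, $c$ and $C$ denote positive absolute constants
whose values may change from line to line.

\subsection{The atomistic model}
For a deformation $y(x)=x+u(x)$ with finitely supported $u$, let
\[
  \Eqcl(y)=\sum_{x\in\Z^2}\Big[2(|D_1y|-1)^2+2(|D_2y|-1)^2
  +\tfrac12\big(|D_3y|^2-2\big)\Big].
\]
To this spring energy we add many-body terms built from the scalars
\[
  \kappa_j(x)=\tfrac12\big(y(x+e_j)-y(x-e_j)\big)\cdot(G_jy)(x),
  \qquad j=1,2.
\]
The atomistic energy is
\begin{equation}\label{Ea}
  \Ea(y)=\Eqcl(y)+\<\kappa_1,\kappa_2\>
  +\tfrac12\<G_2\kappa_1,\kappa_1\>.
\end{equation}
It is a sum of identical finite-range site energies, each invariant under
rigid motions.

The terms of $\Ea$ that are linear in $u$ telescope, so $y=x$ is an
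equilibrium. Since $\kappa_j=G_ju_j+O(u^2)$, the Hessians of $\Eqcl$ and
$\Ea$ at $y=x$ are given by
\begin{align}
  \<\Lc u,u\>&=\<G_1u_1,u_1\>+\<G_2u_2,u_2\>,\notag\\
  \<\La u,u\>&=\<G_1u_1,u_1\>+\<G_2(u_2+G_1u_1),\,u_2+G_1u_1\>.
  \label{hess}
\end{align}
In operator form,
\begin{equation}\label{B}
  \Lc=\begin{pmatrix}G_1&0\\0&G_2\end{pmatrix},\qquad
  \La=B\Lc,\qquad
  B=\begin{pmatrix}I+G_1G_2&G_1\\G_2&I\end{pmatrix}.
\end{equation}
The form $\<\Lc u,u\>$ is equivalent to $\|D_1u\|^2+\|D_2u\|^2$. The next
result therefore says that the lattice is stable.

\begin{proposition}\label{th:at}
We have $\frac1{402}\Lc\le\La\le402\,\Lc$.
\end{proposition}

\begin{proof}
Let $\gamma_j^2=\<G_ju_j,u_j\>$ with $\gamma_j\ge0$. Then
$\<G_2G_1u_1,G_1u_1\>\le400\gamma_1^2$, so \eqref{hess} gives
\[
  \<\La u,u\>\le\gamma_1^2+(\gamma_2+20\gamma_1)^2
  \le402(\gamma_1^2+\gamma_2^2).
\]
The lower bound follows in the same way from
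$u_2=(u_2+G_1u_1)-G_1u_1$.
\end{proof}

\subsection{The local QC approximation (QCL)}
Both $\kappa_j$ vanish for every homogeneous deformation $y=Fx$. The
Cauchy--Born energy density of \eqref{Ea} is thus
\[
  W^{\rm cb}(F)=2(|Fe_1|-1)^2+2(|Fe_2|-1)^2+\tfrac12(|Fe_3|^2-2).
\]
We interpolate $y$ linearly on the triangulation with edges
$e_1,e_2,e_3$. Each triangle has area $\frac12$ and each edge belongs to
two triangles, so $\int W^{\rm cb}(\nabla y)\,dx=\Eqcl(y)$. Hence $\Eqcl$
is the QCL approximation of $\Ea$, as the notation anticipates. As in
\cite{DLO}, we do not coarsen the mesh.

\subsection{The force-based QC approximation (QCF)}
We regard $\La$ and $\Lc$ as operators on $\Us$ by restricting their
values to $\Omega$. The linearized QCF operator is
\[
  \Lq=X\La+(I-X)\Lc .
\]
The operator $B$ couples only sites with $|x-x'|_\infty\le2$, so $XB$
uses only values in $\Omega$. It follows from \eqref{B} that
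\begin{equation}\label{T}
  \Lq=T\Lc,\qquad T=XB+(I-X):\Us\to\Us .
\end{equation}
Thus the right-preconditioned operator $T$ has finite range. The same is
true for the chain \cite[Proposition 1]{DOS}, and we have chosen
\eqref{Ea} so as to retain this property.

\section{Stability and Interface Spectrum of the QCF Operator}
\label{sec:qcf}

\subsection{Operator stability}\label{sec:stab}
We use the subscript $\As$ for the submatrix whose rows and columns lie
in $\As$. The matrix $T$ is block triangular with diagonal blocks $B_\As$
and $I$. Multiplying out, we find that
\begin{equation}\label{LU}
  B_\As=\begin{pmatrix}I&(G_1)_\As\\0&I\end{pmatrix}
  \begin{pmatrix}I+W&0\\0&I\end{pmatrix}
  \begin{pmatrix}I&0\\(G_2)_\As&I\end{pmatrix},
  \quad W=\big(G_1(I-X)G_2\big)_\As .
\end{equation}
Let $\Gamma=\{x:|x|_\infty=K\}$ be the ring of $8K$ interface atoms, and
let $\sigma(x)$ be the clockwise neighbor of $x$ in $\Gamma$.

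\begin{lemma}\label{th:W}
The entries of $W$ vanish outside $\Gamma\times\Gamma$. On $\Gamma$ we
have $W=\Lambda+4S$, where $(Sv)(x)=v(\sigma(x))$, and where $\Lambda$ is
diagonal with the entry $2$ at the corners $\pm(K,-K)$ and $1$ elsewhere.
\end{lemma}

\begin{proof}
The entry $W(x,x')$ is a sum over paths $x\to z\to x'$ with $z\notin\As$.
The first step is $\pm e_1$, with weight $4$, or $\pm e_3$, with weight
$1$. The second is $\pm e_2$, with weight $4$, or $\pm e_3$, with weight
$1$.

A first step $e_1$ leaves $\As$ when $x_1=K$. The only way back is
$-e_3$, which requires $x_2>-K$. This contributes $4$ at
$x'=x-e_2=\sigma(x)$.

A first step $e_3$ leaves $\As$ when $x_1=K$ or $x_2=K$. Returning by
$-e_3$ contributes $1$ at $x'=x$. The only other way back is $-e_2$,
which requires $x_2=K$ and $x_1<K$. This contributes $4$ at
$x'=x+e_1=\sigma(x)$.

The first steps $-e_1$ and $-e_3$ follow by the symmetry $x\mapsto-x$.
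Each $x\in\Gamma$ receives exactly one off-diagonal contribution. Only at
$\pm(K,-K)$ do both $e_3$ and $-e_3$ leave $\As$.
\end{proof}

\begin{theorem}[Operator stability]\label{th:stab}
For all $K\ge1$, $N\ge K+4$, and $1\le p\le\infty$,
\begin{equation}\label{stab}
  c\,\|\Lc u\|_{\ell^p}\le\|\Lq u\|_{\ell^p}\le C\,\|\Lc u\|_{\ell^p}
  \qquad\text{for all }u\in\Us .
\end{equation}
Moreover, $\det T=9\cdot2^{8K-2}-4^{8K}<0$.
\end{theorem}

\begin{proof}
For $v$ supported on $\Gamma$, Lemma~\ref{th:W} gives
\[
  \|(I+W)v\|_{\ell^p}\ge4\|Sv\|_{\ell^p}-\|(I+\Lambda)v\|_{\ell^p}
  \ge\|v\|_{\ell^p}.
\]
On $\As\setminus\Gamma$ the operator $I+W$ is the identity. The three
factors in \eqref{LU} therefore have uniformly bounded inverses. Since
$T$ is bounded and block triangular, \eqref{stab} follows.

Only the identity and the cycle $\sigma$ contribute to the Leibniz
expansion of $\det T=\det(I+\Lambda+4S)$. The cycle has even length $8K$,
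and hence sign $-1$. This gives the stated value.
\end{proof}

\begin{remark}
Estimate \eqref{stab} is the counterpart of the $\Us^{2,\infty}$
stability of the chain \cite{DLO2,DLO}, and it yields the usual error
bound. If $\La u^{\rm a}=\Lq u^{\rm qcf}=f$, then
\[
  \|\Lc(u^{\rm a}-u^{\rm qcf})\|_{\ell^p}
  \le C\,\|(I-X)(\La-\Lc)u^{\rm a}\|_{\ell^p}.
\]
The nonzero blocks of $\La-\Lc$ are $G_1G_2G_1$, $G_1G_2$, and $G_2G_1$.
The right-hand side thus contains only differences of $u^{\rm a}$ of
order four and higher, centered in the continuum region.
\end{remark}

\subsection{The spectrum of a flat interface}\label{sec:flat}
We now replace $\As$ by the half-plane $\{x_1\ge0\}$ and denote the
corresponding submatrix of $B$ by $B_+$. We take the Fourier transform in
$x_2$, so that $v\mapsto v(\cdot+e_2)$ becomes multiplication by
$\zeta=e^{i\theta}$. In the remaining variable, $G_1$ and $G_2$ have the
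symbols
\begin{align*}
  g_1(z)&=10-(4+\zeta)z-(4+\zeta^{-1})z^{-1},\\
  g_2(z)&=10-4(\zeta+\zeta^{-1})-\zeta z-\zeta^{-1}z^{-1}.
\end{align*}
Let $h(z)=g_1(z)g_2(z)=\sum_{|n|\le2}h_nz^n$. We write
$[h]=(h_{j-i})_{i,j\ge0}$ for the Toeplitz matrix of $h$, and likewise for
other Laurent polynomials. With $\delta_0=(1,0,0,\dots)^T$, we have
\begin{equation}\label{fiber}
  B_+(\theta)=\begin{pmatrix}I+[h]&[g_1]\\ [g_2]&I\end{pmatrix},\qquad
  [h]=[g_1][g_2]+\omega\,\delta_0\delta_0^T,\qquad\omega=1+4\zeta .
\end{equation}
The rank-one term accounts for the path from the index $0$ to the index
$-1$ and back. We note that
\begin{equation}\label{h2}
  3\le|\omega|\le5,\qquad h_{-2}=\overline{h_2},\qquad
  |h_2|=|4+\zeta|=|\omega| .
\end{equation}
We also set $J=[1/402,\,402]$ and $\delta=(\delta_0,0)$.

\begin{lemma}\label{th:curve}
There are $\theta_0\in[0,\pi)$ and a closed rectifiable curve
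$\lambda:[\theta_0,2\pi-\theta_0]\to\C\setminus\{0\}$, with both endpoints
at some $\lambda_0\in J$, that winds once around the origin. On
$\Theta=(\theta_0,2\pi-\theta_0)$ it is piecewise smooth, and
$\rho(\theta):=\dist(\lambda(\theta),J)>0$. Moreover:
\begin{enumerate}
\item[(i)] For each $\theta\in\Theta$ there is a row vector $\xi$ with
\[
  \xi B_+(\theta)=\lambda(\theta)\xi,\qquad\xi\delta=1,\qquad
  \|\xi\|\le C\rho(\theta)^{-3}.
\]
\item[(ii)] For some integer $n\ge1$, the function
$|\lambda-\lambda_0|^n|\lambda'|\rho^{-3}$ is bounded on $\Theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: A scalar equation.} Let
\[
  d(z)=(1-\lambda)^2-\lambda h(z),\qquad
  \Os=\{\lambda\in\C:\Re\lambda<1\}\setminus J .
\]
For $|z|=1$ we have $0\le h(z)\le400$. Therefore
\begin{equation}\label{beta}
  d(z)=(\beta-\lambda)(\beta^{-1}-\lambda),\qquad\text{where }
  \beta+\beta^{-1}=2+h(z)\text{ and }\beta^{\pm1}\in J .
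\end{equation}
If $\lambda\in\Os$ is real, then $d(z)>0$. If $\lambda\in\Os$ is not
real, then $\Im d=(2\Re\lambda-2-h)\Im\lambda$ has the sign of
$-\Im\lambda$. Using the principal logarithm, we may thus define
\[
  \Psi(\theta,\lambda)=\frac1{2\pi}\int_0^{2\pi}\Log d(e^{ik})\,dk,
  \qquad\theta\in\R,\ \lambda\in\Os .
\]
This function is analytic and satisfies $|\Im\Psi|<\pi$. By \eqref{beta},
$-\partial_\lambda\Psi$ is the mean of
$(\beta-\lambda)^{-1}+(\beta^{-1}-\lambda)^{-1}$. This mean is positive
for real $\lambda\in\Os$ and is not real otherwise. Hence
$\partial_\lambda\Psi\ne0$ on $\Os$.

For $0<\theta\le\pi$, we consider the equation
\begin{equation}\label{disp}
  \Psi(\theta,\lambda)=\Log(-\omega(\theta)).
\end{equation}
At $\theta=\pi$ the right-hand side is $\log3$. Since $\Psi(\pi,0)=0$ and
$\Psi(\pi,\lambda)\to\infty$ as $\lambda\to-\infty$, there is a solution
$\lambda(\pi)<0$. By the implicit function theorem it continues to a
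smooth solution $\lambda(\theta)\in\Os$ on a maximal interval
$(\theta_0,\pi]$, with $0\le\theta_0<\pi$. For $0<\theta<\pi$ the
right-hand side of \eqref{disp} has negative imaginary part. It follows
that $\Im\lambda(\theta)>0$ on $(\theta_0,\pi)$.

\emph{Step 2: Wiener--Hopf factorization.} Let $\lambda=\lambda(\theta)$.
On the unit circle $d$ avoids $(-\infty,0]$, so its winding number is
zero. The quartic $z^2d(z)$ thus has two zeros inside the circle and two
outside. We can write $d(z)=\Phi\,a(z)b(1/z)$, where
\[
  a(z)=1+a_1z+a_2z^2,\qquad b(z)=1+b_1z+b_2z^2
\]
have no zeros in the closed unit disc. The logarithms of $a$ and $b$ that
vanish at $z=0$ have mean zero on the circle. Hence $\Phi=e^\Psi$, and
\eqref{disp} gives
\begin{equation}\label{WH}
  d(z)=-\omega\,a(z)\,b(1/z).
\end{equation}
Put $\alpha_j=\lambda h_j/\omega$ for $j\ne0$, and
$\alpha_0=(\lambda h_0-(1-\lambda)^2)/\omega$. Comparing coefficients in
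\eqref{WH}, we obtain
\begin{gather*}
  a_2=\alpha_2,\qquad b_2=\alpha_{-2},\qquad
  a_1+a_2b_1=\alpha_1,\qquad b_1+b_2a_1=\alpha_{-1},\\
  1+a_1b_1+a_2b_2=\alpha_0 .
\end{gather*}
In particular, \eqref{h2} gives $|\lambda|=|a_2|<1$. Elimination of $a_1$
and $b_1$ leads to
\[
  (1-\alpha_2\alpha_{-2})^2(1+\alpha_2\alpha_{-2}-\alpha_0)
  +(\alpha_1-\alpha_2\alpha_{-1})(\alpha_{-1}-\alpha_{-2}\alpha_1)=0 .
\]
This is a polynomial equation of degree six for $\lambda$. Its
coefficients are analytic in $\theta\in\R$, and its leading coefficient
is $(\bar\omega/\omega)^2(\bar\omega+1)/\omega\ne0$.

\emph{Step 3: The curve closes.} By Puiseux's theorem
\cite[Chapter 7]{Fischer}, the roots of a monic polynomial with
coefficients analytic at $\theta_0$ are given near $\theta_0$ by
convergent power series in $(\theta-\theta_0)^{1/k}$, for some integer
$k\ge1$. Distinct series take distinct values for small
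$\theta-\theta_0>0$, so the continuous root $\lambda(\theta)$ coincides
there with one of them. It therefore has a limit $\lambda_0$ as
$\theta\downarrow\theta_0$, and $|\lambda_0|\le1$.

Suppose that $\lambda_0\in\Os$. If $\theta_0>0$, the implicit function
theorem continues the solution beyond $\theta_0$, contradicting
maximality. If $\theta_0=0$, passing to the limit in \eqref{disp} gives
$\Im\Psi(0,\lambda_0)=-\pi$, which is impossible. Hence $\lambda_0\in J$.

We set $\lambda(2\pi-\theta)=\overline{\lambda(\theta)}$. The resulting
curve starts at $\lambda_0>0$, passes through the upper half-plane to
$\lambda(\pi)<0$, and returns through the lower half-plane. It thus winds
once around the origin. Since $\Im\lambda$ does not vanish identically,
the Puiseux series gives, for small $t=\theta-\theta_0>0$ and some
$\gamma>0$,
\[
  |\lambda-\lambda_0|\le Ct^{1/k},\qquad|\lambda'|\le Ct^{1/k-1},\qquad
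  \rho\ge\Im\lambda\ge ct^\gamma .
\]
This proves rectifiability and (ii).

\emph{Step 4: The eigenvector.} Since
$B_+(2\pi-\theta)=\overline{B_+(\theta)}$, we may assume that
$\theta\le\pi$. Let $w=(w_0,w_1,\dots)$ be the row of Taylor coefficients
of $1/a(z)$, so that $w_0=1$. For $j\ge0$, the $j$th entry of $w[d]$ is
the coefficient of $z^j$ in $d(z)/a(z)=-\omega\,b(1/z)$. Therefore
$w[d]=-\omega\delta_0^T$. We define
\[
  \xi=\big(w,\ (\lambda-1)^{-1}w[g_1]\big).
\]
By \eqref{fiber}, the second block of $\xi(B_+(\theta)-\lambda)$ is zero,
and the first block is
\[
  \frac1{1-\lambda}\,w\Big((1-\lambda)^2+(1-\lambda)[h]-[g_1][g_2]\Big)
  =\frac1{1-\lambda}\,w\big([d]+\omega\delta_0\delta_0^T\big)=0 .
\]
On the unit circle we have $|b|\le4$, and $|d|\ge\rho^2$ by \eqref{beta}.
Hence \eqref{WH} gives $\|w\|\le\max_{|z|=1}|1/a(z)|\le20\rho^{-2}$. Since
$\rho\le|1-\lambda|\le2$, statement (i) follows.
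\end{proof}

The eigenvectors may degenerate as the curve approaches $J$. The next
lemma shows that the curve nevertheless constrains polynomials of
arbitrarily high degree.

\begin{lemma}\label{th:point}
Every polynomial $p$ satisfies
\[
  |p(0)|^2\le C\int_0^{2\pi}\|p(B_+(\theta))\delta\|^2\,d\theta .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{th:curve}(i),
\[
  |p(\lambda(\theta))|=|\xi\,p(B_+(\theta))\delta|
  \le C\rho(\theta)^{-3}\|p(B_+(\theta))\delta\| .
\]
Cauchy's formula, applied to $p(\lambda)(1-\lambda/\lambda_0)^n$, reads
\[
  p(0)=\frac1{2\pi i}\int_\Theta p(\lambda(\theta))
  \Big(1-\frac{\lambda(\theta)}{\lambda_0}\Big)^n
  \frac{\lambda'(\theta)}{\lambda(\theta)}\,d\theta .
\]
The curve stays at a positive distance from the origin. The claim now
follows from Lemma~\ref{th:curve}(ii) and the Cauchy--Schwarz inequality.
\end{proof}

\section{Splitting Methods for the QCF System}\label{sec:split}
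A splitting method minimizes an auxiliary energy at each step and treats
the difference between its forces and the QCF forces as a dead load. If
$P$ is the Hessian of the auxiliary energy, the linearized method with
damping parameter $\alpha$ is
\begin{equation}\label{split}
  P\big(u^{(m+1)}-u^{(m)}\big)=\alpha\,r^{(m)} .
\end{equation}
For the chain, the ghost force correction fails before the critical
strain \cite{DLO}, but a better choice of $P$ and $\alpha$ repairs this
\cite{LO}. For our model, no positive definite choice does.

\begin{proposition}\label{th:split}
Let $K\ge1$ and $N\ge K+4$, and let $P:\Us\to\Us$ satisfy $\<Pv,v\>>0$
for $v\ne0$. Then $P^{-1}\Lq$ has a negative eigenvalue. Consequently,
for every $\alpha>0$, the iteration \eqref{split} diverges for almost
every initial iterate.
\end{proposition}

\begin{proof}
The segment from $I$ to $P$ consists of invertible matrices, so
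$\det P>0$. By Theorem~\ref{th:stab}, the real matrix $P^{-1}T\Lc$ has a
negative determinant, and hence a negative eigenvalue. The iteration
matrix $I-\alpha P^{-1}\Lq$ then has an eigenvalue greater than one. The
error is unbounded unless $e^{(0)}$ is annihilated by a corresponding
left eigenvector.
\end{proof}

Taking $P=I$, we see that $\Lq$ itself has a negative eigenvalue. Operator
stability and positivity of the spectrum, which hold together for the
chain, are distinct properties in two dimensions.

\section{Convergence of GMRES for the Linear QCF Equations}\label{sec:gmres}

\subsection{A lower bound for $P=\Lc$}
We define the norms $\|v\|_{(s)}=\|(\Lc)^{s/2}v\|$ on $\Us$, and we
consider the GMRES methods that minimize $\|r^{(m)}\|_{(-s)}$ over
\eqref{krylov} with $P=\Lc$. The case $s=0$ is right preconditioning. The
case $s=2$ is left preconditioning, as in \cite[Section 5.2]{DLO}. The
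case $s=1$ is the method in the energy inner product that is recommended
in \cite[Section 5.3]{DLO}. By \eqref{poly} and \eqref{T}, the worst-case
relative residual is
\[
  R_m^{(s)}=\sup_{f\in\Us\setminus\{0\}}\
  \min_{\substack{\deg p\le m\\p(0)=1}}
  \frac{\|p(T)f\|_{(-s)}}{\|f\|_{(-s)}} .
\]

\begin{theorem}\label{th:lower}
Let $K\ge1$, $N\ge K+4$, and $s\in\{0,1,2\}$. Let $v\in\Us$ be the unit
displacement of the single atom $(-K-3,-2)$ in the direction $e_1$.
Consider any method \eqref{krylov} with $P=\Lc$ and $u^{(0)}=0$.
\begin{enumerate}
\item[(i)] For the load $\Lc v$, we have
$\|r^{(m)}\|_{(-s)}\ge c\,\|r^{(0)}\|_{(-s)}$ whenever $m<K/2$.
\item[(ii)] For the load $\Lq v$, we have
$\|e^{(m)}\|_{(s)}\ge c\,\|e^{(0)}\|_{(s)}$ whenever $m<K/2$.
\end{enumerate}
Moreover,
\begin{equation}\label{lower}
  R_m^{(s)}\ge1-C\,\frac mK\qquad\text{for all }m\ge1 .
\end{equation}
\end{theorem}

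\begin{proof}
Let $f=\Lc v$ and
\[
  f_0=(T-I)f=X(\La-\Lc)v .
\]
The displaced atom is three columns away from $\As$. Only the block
$G_1G_2G_1$ reaches this far, and each of its factors must advance by one
column. Thus $f_0$ has only a first component, with the values
$-16,-8,-1$ at the atoms $(-K,-1)$, $(-K,0)$, $(-K,1)$, and zero
elsewhere.

We identify $\{x_1\ge-K\}$ with the half-plane of Section~\ref{sec:flat}.
The Fourier transform of $f_0$ is
$-(16\zeta+8+\zeta^{-1})\delta=-\zeta^{-1}\omega^2\delta$. Since
$|\omega|\ge3$, Lemma~\ref{th:point} and Parseval's identity give
$\|p(B_+)f_0\|\ge c|p(0)|$ for every polynomial $p$.

The function $B_+^jf_0$ is supported in
$\{-K\le x_1\le-K+2j,\ |x_2|\le2j+1\}$, and this set lies in $\As$ if
$j<K/2$. On functions supported in $\As$, the operator $T$ acts as $XB$.
By induction, $T^jf_0=B_+^jf_0$ for $j<K/2$. If $\deg p<K/2$ and
$p(0)=1$, we conclude that
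\[
  c\le\|p(T)f_0\|=\|(T-I)p(T)f\|\le C\|p(T)f\| .
\]
From $0<\Lc\le20$ we obtain $\|r\|_{(-s)}\ge\|r\|/20$ for all $r$, and
$\|f\|_{(-s)}=\|v\|_{(2-s)}\le20$. Therefore
\begin{equation}\label{main}
  \|p(T)f\|_{(-s)}\ge c\,\|f\|_{(-s)},\qquad s=0,1,2,
\end{equation}
which proves (i).

For the load $\Lq v$ we have $e^{(0)}=v$, and \eqref{poly} gives
$\Lc e^{(m)}=p(T)f$. Hence (ii) is \eqref{main} with $s$ replaced by
$2-s$.

To prove \eqref{lower}, we may assume that $m\le K/4$, since otherwise it
is trivial for $C\ge4$. The integer $j=\lfloor(K-1)/(2m)\rfloor$ then
satisfies $jm<K/2$ and $j\ge K/(4m)$. Full GMRES is at least as good as
GMRES restarted every $m$ steps, so
\[
  c\le R^{(s)}_{jm}\le\big(R^{(s)}_m\big)^j .
\]
It follows that $R_m^{(s)}\ge c^{4m/K}\ge1-4\log(1/c)\,m/K$.
\end{proof}

\subsection{Restarted GMRES}
For a fixed restart length, the method can fail to make any progress at
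all. We use a separation argument of a kind familiar from the comparison
of worst-case and ideal GMRES \cite{GG}. Here the required convexity comes
from translations along the interface.

\begin{proposition}\label{th:restart}
For every $m\ge1$ there is a $K_m\ge4$ with the following property. If
$K\ge K_m$, $N-K\ge K_m$, and $s\in\{0,1,2\}$, then there is a load
$f\ne0$ for which GMRES with $P=\Lc$ and $u^{(0)}=0$ gives
$u^{(1)}=\dots=u^{(m)}=0$. In particular, GMRES with restart length $m$
never leaves the initial iterate.
\end{proposition}

\begin{proof}
Let $T_\infty$ be the operator \eqref{T} on all of $\Z^2$, with atomistic
region $\{x_1\ge0\}$, and let $L$ denote $\Lc$ on $\Z^2$. For real,
finitely supported $v\ne0$, we put
\[
  \mu(v)=\big(\<T_\infty^jL^sv,v\>\big)_{j=1}^m\in\R^m .
\]
All these operators have finite range and commute with translations in
$x_2$. Hence $\mu(v+\tilde v)=\mu(v)+\mu(\tilde v)$ once $\tilde v$ has
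been translated far enough. The range of $\mu$ is also invariant under
positive scaling, so it is convex.

Suppose that the range does not contain zero. By separation, there is a
real polynomial $q\ne0$ with $q(0)=0$ such that
$\<q(T_\infty)L^sv,v\>\ge0$ for all $v$. By the Fourier transform and
continuity in $\theta$, the Hermitian part of
$q(T_\infty(\theta))L(\theta)^s$ is then nonnegative for every $\theta$.

For $0<\theta<2\pi$, the symbols $g_1$ and $g_2$ are strictly positive on
the unit circle, so $L(\theta)$ has a bounded inverse. The numerical
range of $L(\theta)^{-s/2}q(T_\infty(\theta))L(\theta)^{s/2}$ lies in the
closed right half-plane, and hence so does the spectrum of
$q(T_\infty(\theta))$. The operator $T_\infty(\theta)$ is block
triangular with diagonal blocks $B_+(\theta)$ and $I$. Its spectrum
therefore contains the point $\lambda(\theta)\ne1$ for each
$\theta\in\Theta$. Thus $\Re q\ge0$ on a curve that encloses the origin,
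while $\Re q(0)=0$. The minimum principle forces $q=0$, a contradiction.

Hence $\mu(v)=0$ for some $v\ne0$. We translate $v$ by $(-K,0)$ and set
$f=(\Lc)^sv$. If $K$ and $N-K$ are large enough, neither the other sides
of $\As$ nor the boundary of $\Omega$ affect $T^jf$ for $j\le m$. Then
\[
  \<T^jf,(\Lc)^{-s}f\>=\<T^jf,v\>=0,\qquad1\le j\le m .
\]
These are the orthogonality conditions for $f$ to be the minimal
residual.
\end{proof}

\subsection{A matching upper bound}
We next show that the order $K$ in Theorem~\ref{th:lower} cannot be
increased. The idea of cancelling the poles of a resolvent by a
perturbation determinant is taken from Nevanlinna \cite{Nev}.

\begin{proposition}\label{th:upper}
For $K\ge1$, $N\ge K+4$, $s\in\{0,1,2\}$, and $m\ge1$, we have
\[
  R_m^{(s)}\le N^se^{CK-cm}.
\]
\end{proposition}

\begin{remark}
Together with \eqref{lower}, this shows that the worst-case number of
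steps needed to reach any fixed tolerance in $(0,1)$ is of exact order
$K$ when $s=0$. The same is true for $s=1,2$, provided that
$\log N=O(K)$.
\end{remark}

\begin{proof}
The condition number of $\Lc$ is $O(N^2)$, so it suffices to treat $s=0$.
Let $T_0$ be the direct sum of $B$ with periodic boundary conditions on
$\As$ and the identity on $\Omega\setminus\As$. The rows of $T$ and $T_0$
differ only in the two outer layers of $\As$, so $T-T_0$ has rank at most
$32K$.

The discrete Fourier transform reduces $T_0$ to uniformly bounded
$2\times2$ blocks, whose eigenvalues lie in $J$ by \eqref{beta}. We put
$H=I-T/402$ and $H_0=I-T_0/402$, and we fix $\tau>1$ with
$\tau(1-402^{-2})<1$. Cramer's rule for the blocks gives
$\|(I-zH_0)^{-1}\|\le C$ for $|z|\le\tau$. On this disc, the matrix
\[
  Y(z)=(I-zH_0)^{-1}(I-zH)
\]
is uniformly bounded, and $Y(z)-I$ has rank at most $32K$. Hence at most
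$64K$ singular values of $Y(z)$ differ from one. Furthermore,
$Y(1)^{-1}=T^{-1}T_0$ is uniformly bounded by Theorem~\ref{th:stab}. It
follows that
\[
  \|\adj Y(z)\|\le e^{CK},\qquad|\det Y(1)|\ge e^{-CK}.
\]

The function $F(z)=\adj Y(z)\,(I-zH_0)^{-1}=\sum_{j\ge0}F_jz^j$ is
analytic on $|z|\le\tau$, and Cauchy's estimate gives
$\|F_j\|\le e^{CK}\tau^{-j}$. Wherever $I-zH$ is invertible, we have
$F(z)=\det Y(z)\,(I-zH)^{-1}$. This shows that $F_j$ is a real polynomial
in $T$ of degree at most $j$, and that $TF(1)=402\det Y(1)\,I$. Therefore
\[
  p(T):=I-\frac{T\sum_{j<m}F_j}{402\det Y(1)}
  =\frac{T\sum_{j\ge m}F_j}{402\det Y(1)}
\]
defines a polynomial with $\deg p\le m$, $p(0)=1$, and
$\|p(T)\|\le e^{CK}\tau^{-m}$.
\end{proof}

\subsection{General preconditioners on a strip}\label{sec:strip}
It is natural to ask whether the Hessian of a coupled energy would be a
better preconditioner than $\Lc$. We study this question on the periodic
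strip
\[
  \Omega=\{-N+1,\dots,N-1\}\times(\Z/M\Z),\qquad
  \As=\{x\in\Omega:x_1\ge0\},
\]
where $N\ge2$ is fixed and $M$ is large. We clamp the atoms with
$|x_1|\ge N$, and we set $\kappa_1=\kappa_2=0$ at these atoms in
\eqref{Ea}. Then \eqref{hess}--\eqref{LU} and Proposition~\ref{th:at}
remain valid, with $G_1$ and $G_2$ replaced by their Dirichlet
restrictions.

The interface is now the single line $x_1=0$. On this line,
$I+W=2I+4S$, where $Sv=v(\cdot+e_2)$. Hence the stability estimate
\eqref{stab} holds uniformly in $M$ and $N$. The Fourier transform in
$x_2$ reduces each operator to a matrix of order $n=4N-2$, and \eqref{LU}
gives
\begin{equation}\label{wind}
  \det\Lq(\theta)=(2+4e^{i\theta})\det\Lc(\theta),\qquad
  \det\Lc(\theta)>0 .
\end{equation}

For $M\ge2n$, we define a load $f$ as follows. We number the $n$ degrees
of freedom in a cross section and put $\nu=\lfloor M/(2n)\rfloor$. For
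$j=1,\dots,n$, we apply a unit force to the $j$th degree of freedom in
the cross section $x_2=2\nu j$.

\begin{theorem}\label{th:strip}
Fix $N\ge2$. Let $P$ be a real finite-range operator on the infinite
strip that commutes with translation by $e_2$ and satisfies
$\<Pv,v\>\ge\gamma\|v\|^2$ for some $\gamma>0$. Then there is a
$c=c(N,P)>0$ such that, for all $M\ge2n$, every method \eqref{krylov}
with the periodized preconditioner $P$, the load $f$, and $u^{(0)}=0$
satisfies
\[
  \|r^{(m)}\|\ge c\,\|r^{(0)}\|\qquad\text{for }1\le m\le cM .
\]
\end{theorem}

\begin{remark}
The preconditioner need not be symmetric or satisfy a patch test, and the
load does not depend on it. For fixed $N$ and $P$, the norms
$\|\cdot\|_{(s)}$ and $\|P^{-1}\cdot\|$ are equivalent to $\|\cdot\|$
uniformly in $M$, so the choice of norm is immaterial.
\end{remark}

\begin{proof}
Constants in this proof depend on $N$ and $P$. Let
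$Z(\theta)=\Lq(\theta)P(\theta)^{-1}$. This matrix function is periodic,
and it is analytic and bounded for $|\Im\theta|\le\eta$, for some
$\eta>0$. For real $\theta$, the segment from $I$ to $P(\theta)$ consists
of invertible matrices, so $\det P(\theta)$ has winding number zero. By
\eqref{wind}, $\det Z(\theta)$ has winding number one. After decreasing
$\eta$, we may assume that, for $|\lambda|\le\eta$, the inverse
$(Z(\theta)-\lambda)^{-1}$ is bounded on the real axis and
$\det(Z(\theta)-\lambda)$ has winding number one.

Let $\deg p\le m$ and $|\lambda|\le\eta$. We write
$p(t)=p(\lambda)+(t-\lambda)q'(t)$ with a polynomial $q$. Then
\[
  \tr\big(Z'(Z-\lambda)^{-1}p(Z)\big)
  =p(\lambda)\frac{(\det(Z-\lambda))'}{\det(Z-\lambda)}
  +\big(\tr q(Z)\big)' ,
\]
where the primes in this display denote derivatives in $\theta$. The last
term integrates to zero over a period, and we obtain
\begin{equation}\label{trace}
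  p(\lambda)=\frac1{2\pi i}\int_0^{2\pi}
  \tr\big(Z'(Z-\lambda)^{-1}p(Z)\big)\,d\theta .
\end{equation}

We expand $p(Z(\theta))=\sum_{t\in\Z}k_te^{-it\theta}$ and set
$\Ns=(\sum_t|k_t|_F^2)^{1/2}$, where $|\cdot|_F$ is the Frobenius norm. By
\eqref{trace} and Parseval's identity,
\begin{equation}\label{disc}
  |p(\lambda)|\le C\Ns\qquad\text{for }|\lambda|\le\eta .
\end{equation}
The $j$th coefficient of $p$ is therefore at most $C\Ns\eta^{-j}$ in
modulus. Consequently, $|p(Z(\theta))|_F\le C^{m+1}\Ns$ for
$|\Im\theta|\le\eta$. Shifting the contour in the formula for $k_t$ gives
$|k_t|_F\le C^{m+1}e^{-\eta|t|}\Ns$, and so
\[
  E:=\sum_{|t|\ge\nu}|k_t|_F\le C^{m+1}e^{-\eta\nu}\Ns .
\]

On the periodic strip, $p(\Lq P^{-1})$ acts as convolution with $(k_t)$,
with $x_2$ taken modulo $M$. If only the terms with $|t|<\nu$ are kept,
the images of the $n$ unit forces have disjoint supports. Their sum then
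has norm $(\sum_{|t|<\nu}|k_t|_F^2)^{1/2}\ge\Ns-E$. The remaining terms
contribute at most $E\|f\|=E\sqrt n$. Since $\nu\ge M/(4n)$, we conclude
that
\[
  \|p(\Lq P^{-1})f\|\ge\Ns-(1+\sqrt n)E\ge\tfrac12\Ns
\]
for $1\le m\le cM$, if $c$ is small enough. The theorem follows from
\eqref{poly} and from \eqref{disc} at $\lambda=0$.
\end{proof}

\section*{Conclusion}
We have constructed a two-dimensional model whose QCF approximation is
uniformly operator stable, but for which GMRES with the QCL
preconditioner needs, in the worst case, a number of steps at least
proportional to the number of interface atoms. Every splitting method
with a positive definite preconditioner diverges. An extension of the
convergence theory of \cite{DLO} to general lattice energies in two
dimensions must therefore assume more than the stability of the lattice
and the operator stability of $\Lq$.

The obstruction is specific to iterations of the form \eqref{krylov}. By
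Theorem~\ref{th:stab}, the conjugate gradient method for the normal
equations $T^TTw=T^Tf$, with $w=\Lc u$, converges at a rate independent of
$K$ and $N$. For our model, it thus needs fewer steps than GMRES by a
factor of order $K$ in the worst case.

We have not decided whether an interface can have a nonzero winding
number for potentials in common use. Also, the constant in
Theorem~\ref{th:strip} depends on the width of the strip, so that theorem
leaves open what the best finite-range preconditioner can achieve when the
width and the length grow together.

\end{document}
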